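# Proxy Causal Learning with Deep Features Can Be Third-Order Accurate: Optimal Rates under Source Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy causal learning (PCL) corrects for a hidden confounder by solving an ill-posed equation that links two proxies. When the equation is solved with learned features, the error $\delta$ of the learner passes into the causal estimate. Standard doubly robust guarantees reduce this contribution to $\delta^2$ at best. We show that the optimal order can be $\delta^3$.

We consider a discrete treatment, no observed confounders, bounded outcomes and density ratios, and outcome and treatment bridge functions with source exponents $\beta_h,\beta_q\ge0$. Given bounded features that approximate the conditional expectation operator between the proxies to within $\delta$, we construct an estimator with root mean squared error
$$O\big(n^{-1/2}+\delta^{s}\big),\qquad s=1+\min(\beta_h,1)+\min(\beta_q,1).$$
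A limit on the number of features is needed only when $s\le2$. For $s=3$, feature accuracy $n^{-1/6}$ therefore suffices for root-$n$ estimation of causal effects and of policy values in confounded bandits. We prove that the exponent $s$ is minimax optimal, already for a family of ReLU networks. We also prove that black-box regressions of accuracy $\delta$, used in place of the features, cannot even give order $\delta^2$.

## 1 Introduction

A hospital that wants to know the effect of a drug often has records in which frail patients were treated differently from robust ones. Frailty is not recorded, but it leaves traces, for instance in a referral letter and in a scan taken before treatment. Proxy causal learning uses two such traces to remove the confounding. Miao et al. [16] showed that the effect is an average of a *bridge function*, which solves a linear equation in the conditional expectation operator $T$ between the two proxies.

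Mastouri et al. [13] solve this equation with fixed kernel features. To handle data such as images, Xu, Kanagawa and Gretton [23] introduced the deep feature proxy variable method (DFPV), which learns neural features by two-stage regression. They also applied it to policy evaluation in confounded bandits. Their work raises a basic question. If features can be learned to accuracy $\delta$, how accurately can the causal effect be estimated? Their bound is the square root of a Rademacher complexity, multiplied by the norm of $T^{-1}$. That norm is infinite when $T$ is compact and has infinite rank.

Later work removed this factor by adding a second bridge function and using a doubly robust score [2, 3, 5, 11]. Bozkurt et al. [4] give a neural version, and Ghassami et al. [7] debias the estimation of the bridge function itself. The remainder of the score is bounded by a product of two estimation errors, which leads to the familiar requirement of accuracy $n^{-1/4}$ or better. With observed confounders, such product rates cannot be improved using black-box learners [1, 10]. Higher-order influence functions [19] have a third-order estimation bias, but they leave a second-order truncation bias that is controlled through smoothness.

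A separate line of work learns the leading singular functions of $T$ and uses them as features [14, 21, 22]. Its guarantees mainly concern the solution of the equation. Low-rank structure has also been exploited in linear models [6, 15].

In this paper we determine the optimal dependence of the causal effect on the feature error. The treatment is discrete, there are no observed confounders, the outcome, features and density ratios are bounded, and both bridge functions exist. No lower bound on the singular values of $T$ is assumed, and the hidden confounder may be continuous. We prove three results.

1. **A third-order estimator (Section 3).** Up to sampling terms, its error is a product of three errors: one for the operator and one for each bridge function. Under source conditions this product is $\delta^s$, with $s\le3$ as in the abstract.
2. **Optimality (Section 4.1).** For a family of ReLU features on $d$-dimensional proxies, with $m\ge n$ unlabelled and $n$ labelled observations, the minimax error is of exact order $n^{-1/2}+\min(1,d/m)^{s/2}$ whenever $s>1$.
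3. **A barrier for regression (Section 4.2).** A method that relies on black-box regressions of accuracy $\delta$ has worst-case error at least of order $\delta^{2-1/(1+\beta)}$, where $\beta=\max(\beta_h,\beta_q)$. This holds for any finite number of regression stages.

For example, when $\beta_h=\beta_q=1$, root-$n$ estimation from black-box regressions requires accuracy $n^{-1/3}$. Features of accuracy $n^{-1/6}$ are enough.

Several ingredients are borrowed. The feature loss comes from [8, 12] and was used for causal problems in [21, 22]. Estimating two nuisance functions on separate folds is due to Newey and Robins [17]. The gain that Galerkin orthogonality gives for linear functionals is classical in numerical analysis [18]. The lower bounds use Ingster's mixture method [9].

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ and operator norms. Sample averages are denoted by $\hat{\mathbb E}$, and $\operatorname{RMSE}(\hat\theta)=\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}$. Unless stated otherwise, the constants $C,c_0>0$ depend only on the quantities $M,R,\beta_h,\beta_q$ introduced below, and may change between lines.

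### 2.1 Problem Setting

Let $A$ be the treatment, $Y$ the outcome, $U$ the hidden confounder, $Z$ the treatment proxy and $W$ the outcome proxy. A policy may read a context $X$, such as $Z$ or the logged treatment. Fix $a$ with $\mathbb P(A=a)>0$ and a known weight $\ell(X)\in[0,1]$. The target is
$$\theta=\mathbb E[\ell(X)\,\mu(a,U)],\qquad \mu(a,U)=\mathbb E[Y\mid A=a,U].$$
For $\ell\equiv1$ this is the structural function at $a$. For $\ell(X)=\pi(a\mid X)$ it is the contribution of arm $a$ to the value of a policy $\pi$.

**Assumption 1 (Structure and completeness).** We have $Y\perp Z\mid A,U$, $\;W\perp(A,Z)\mid U$, $\;X\perp W\mid U$, and $\mathbb P(A=a\mid U)>0$ almost surely. If $l\in L^2(P_{U\mid a})$ and $\mathbb E[l(U)\mid A=a,Z]=0$, then $l=0$ almost surely.

**Assumption 2 (Boundedness).** We have $|Y|\le1$. For some $M\ge1$, the following density ratios exist and satisfy
$$\frac{dP_W}{dP_{W\mid a}}\le M,\qquad \kappa:=\frac{dP_{Z,W\mid a}}{d(P_{Z\mid a}\otimes P_{W\mid a})}\le M .$$

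Norms of functions of $Z$ or $W$ are taken under $P_{Z\mid a}$ or $P_{W\mid a}$. Assumption 2 gives
$$\mathbb E[f(Z)^2g(W)^2\mid A=a]\le M\|f\|^2\|g\|^2,\qquad \mathbb E[g(W)^2]\le M\|g\|^2. \tag{1}$$
Define an operator $T$ and functions $r,\rho$ by
$$Tg=\mathbb E[g(W)\mid A=a,Z],\qquad r=\mathbb E[Y\mid A=a,Z],\qquad \langle\rho,g\rangle=\mathbb E[\ell(X)g(W)].$$
The operator $T$ has integral kernel $\kappa$. It is therefore compact, and $\|T\|\le1$.

**Assumption 3 (Bridge functions).** There are $h,q$ with $Th=r$, $\;T^*q=\rho$ and $\|h\|,\|q\|\le R$.

These assumptions give the identification formula $\theta=\langle\rho,h\rangle$ of [16, 23]. Indeed, $\mu(a,U)-\mathbb E[h(W)\mid U]$ has conditional mean $r-Th=0$ given $(A=a,Z)$, so it vanishes. The formula then follows from $X\perp W\mid U$.

For explicit rates we use the usual source conditions [3].

**Assumption 4 (Source conditions).** For some $\beta_h,\beta_q\ge0$, we have $h=(T^*T)^{\beta_h/2}\tilde h$ and $q=(TT^*)^{\beta_q/2}\tilde q$, with $\|\tilde h\|,\|\tilde q\|\le R$.

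An exponent of zero adds nothing to Assumption 3. An exponent of one says that the bridge function is a conditional expectation of a function of the other proxy. Throughout,
$$s=1+\min(\beta_h,1)+\min(\beta_q,1).$$

As in [23], the two stages use separate samples.

- Stage 1 has $2m$ independent draws of $(Z,W)$ given $A=a$.
- Stage 2 has $n\ge3$ independent *records*. A record is a draw $(Y,Z,W)$ given $A=a$, together with an independent draw $(X',W')$ from the whole population.

Splitting a single log of $N$ rounds provides such samples, with $m$ and $n$ of order $N\,\mathbb P(A=a)$.

### 2.2 The Doubly Robust Score

For candidate bridge functions $\hat h,\hat q$, the score of a record is
$$\Gamma(\hat h,\hat q)=\ell(X')\hat h(W')+\hat q(Z)\{Y-\hat h(W)\}.$$
For fixed $\hat h,\hat q$, it satisfies [5, 11]
$$\mathbb E\,\Gamma(\hat h,\hat q)-\theta=-\langle\hat q-q,\,T(\hat h-h)\rangle. \tag{2}$$
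The usual analysis applies the Cauchy–Schwarz inequality to (2). We will also use the fact that $T$ is small outside a finite-dimensional space, which can be learned.

## 3 Third-Order Proxy Causal Learning

### 3.1 Learning the Features

We work with two feature maps $\phi(z),\psi(w)\in\mathbb R^k$ that satisfy $|\phi|^2,|\psi|^2\le M$ everywhere. We call $k$ their *width*. They define the operator
$$\hat Tg=\phi(\cdot)^\top\,\mathbb E[\psi(W)g(W)\mid A=a].$$
The features have *accuracy $\delta$* if $\|\hat T-T\|\le\delta$. It is enough that $\phi(z)^\top\psi(w)$ be within $\delta$ of $\kappa(z,w)$ in $L^2(P_{Z\mid a}\otimes P_{W\mid a})$.

Any learner may supply the features. One choice is to take a class $\mathcal F$ of functions $f(z,w)=\phi(z)^\top\psi(w)$, with $\phi$ and $\psi$ neural networks, and minimize
$$\hat{\mathcal L}(f)=\frac1m\sum_{i=1}^m\big\{f(Z_i,W_{m+i})^2-2f(Z_i,W_i)\big\}. \tag{3}$$
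This step uses no outcomes.

### 3.2 The Estimator

Stage 2 keeps the feature directions whose singular values exceed a threshold $\lambda$. It solves both bridge equations in those directions, almost without bias and on independent data. It also accepts *pilot* bridge functions $h_0,q_0$, for example from DFPV trained on other data. The pilots may be zero.

**Algorithm 1.** The inputs are $\phi,\psi,h_0,q_0$ and $\lambda\in(0,1]$. Split the records into four blocks of size $n_0=\lfloor n/4\rfloor$. Put
$$\tau=\frac{\lambda^2}{6400M},\qquad J=\lceil\log n\rceil,\qquad \nu=\lfloor n_0/J\rfloor .$$

1. On block 1, compute $S_Z=\hat{\mathbb E}[\phi(Z)\phi(Z)^\top]+\tau I$ and $S_W=\hat{\mathbb E}[\psi(W)\psi(W)^\top]+\tau I$. Let $\Lambda$ be the diagonal matrix of those singular values of $S_Z^{1/2}S_W^{1/2}$ that are at least $\lambda$. Let $V_Z,V_W$ hold the corresponding left and right singular vectors. Set
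$$\mathbf f=V_Z^\top S_Z^{-1/2}\phi,\qquad \mathbf g=V_W^\top S_W^{-1/2}\psi .$$
2. Divide block 2 into $J$ batches of size $\nu$. Starting from $x_0=0$, use batch $j$ to compute
$$x_j=x_{j-1}+\Lambda^{-1}\hat{\mathbb E}\big[\mathbf f(Z)\{Y-h_0(W)-\mathbf g(W)^\top x_{j-1}\}\big].$$
Set $\hat h=h_0+\mathbf g^\top x_J$.
3. Divide block 3 in the same way. Starting from $y_0=0$, compute
$$y_j=y_{j-1}+\Lambda^{-1}\hat{\mathbb E}\big[\ell(X')\mathbf g(W')-\mathbf g(W)\{q_0(Z)+\mathbf f(Z)^\top y_{j-1}\}\big].$$
Set $\hat q=q_0+\mathbf f^\top y_J$.
4. Return $\hat\theta$, the average of $\Gamma(\hat h,\hat q)$ on block 4, clipped to $[-1,1]$.

### 3.3 Convergence Rate

Define
$$\epsilon_n=\min\Big\{\sqrt{k/n}\,\log n,\ \ n^{-1/4}\sqrt{\log n}\Big\},$$
and measure the approximation errors by
$$\omega_h=\inf_f\big\{\|h-h_0-T^*f\|+\lambda\|f\|\big\},\qquad \omega_q=\inf_g\big\{\|q-q_0-Tg\|+\lambda\|g\|\big\}.$$
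In the next two statements the features and pilots are fixed. If they are learned from independent data, the statements hold conditionally on them.

**Theorem 1.** Let Assumptions 1–3 hold. Let the features have accuracy $\delta$, and let $\|h_0\|,\|q_0\|\le R$. There is a constant $C_0$, depending only on $M$, such that whenever $C_0(\delta+\epsilon_n)\le\lambda\le1$,
$$\operatorname{RMSE}(\hat\theta)\le C\big(n^{-1/2}+\lambda\,\omega_h\,\omega_q\big).$$

The proofs for this section are in Appendix A. The idea is to split (2) into two parts. In the retained directions, the errors of $\hat h$ and $\hat q$ are independent and nearly centred, so their inner product is only $O(n^{-1/2})$. In the other directions $T$ has norm $O(\lambda)$, which supplies the third factor.

**Corollary 2.** In the setting of Theorem 1, take $\lambda=C_0(\delta+\epsilon_n)$.

(a) If $\lambda\le1$, then
$$\operatorname{RMSE}(\hat\theta)\le C\big\{n^{-1/2}+(\delta+\epsilon_n)\,\|h-h_0\|\,\|q-q_0\|\big\}.$$

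(b) Suppose Assumption 4 also holds. Use zero pilots, and put $\hat\theta=0$ if $\lambda>1$. Then
$$\operatorname{RMSE}(\hat\theta)\le C\big\{n^{-1/2}+(\delta+\epsilon_n)^s\big\}.$$
The term $\epsilon_n$ can be dropped if $s>2$, or if $k\log^2n\le n\delta^2$.

The algorithm needs upper bounds on $\delta$ and $M$. It does not need the source exponents. It also yields confidence intervals.

**Corollary 3.** Fix a law satisfying Assumptions 1–4 with $\beta_h,\beta_q>0$. Use zero pilots and features independent of the records. Suppose that, as $n\to\infty$,
$$\|\hat T-T\|=o_P(\lambda),\qquad \epsilon_n=o(\lambda),\qquad \lambda^s=o(n^{-1/2}).$$
Let $\bar\theta$ be the mean of the four unclipped estimates obtained by rotating the blocks. Then
$$\sqrt n(\bar\theta-\theta)\Rightarrow N\big(0,\operatorname{Var}\Gamma(h,q)\big),$$
and the sample variance of the scores on an evaluation block is consistent.

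For $s=3$, a suitable sequence $\lambda$ exists whenever $\|\hat T-T\|=o_P(n^{-1/6})$, whatever the width. We next include the cost of Stage 1.

**Theorem 4.** Let Assumptions 1–4 hold and let $m\ge n$. Let $\mathcal F$ consist of products of features as in Section 3.1, and suppose it has a $1/m$-net in the supremum norm of cardinality at most $e^D$. Suppose that $\inf_{f\in\mathcal F}\|f-\kappa\|\le\epsilon_{\rm app}$, and that the fitted features minimize (3) over $\mathcal F$ to within $\epsilon_{\rm app}^2$. Run the estimator of Corollary 2(b) with $\delta$ a sufficiently large multiple, depending on $M$, of $\epsilon_{\rm app}+\sqrt{D/m}+\epsilon_n$. Then
$$\operatorname{RMSE}(\hat\theta)\le C\Big\{n^{-1/2}+\big(\epsilon_{\rm app}+\sqrt{D/m}+\epsilon_n\big)^s\Big\}.$$

Consider ReLU networks of fixed depth with $p$ bounded weights, bounded inputs, and outputs projected onto a ball. The product $\phi^\top\psi$ is Lipschitz in the weights, with a constant polynomial in $p$, so $D=O(p\log(pm))$. If $m=n$, $s=3$ and $\epsilon_{\rm app}=0$, root-$n$ estimation is possible with $p$ of order $n^{2/3}/\log n$. A second-order bound would require $D=O(\sqrt n)$.

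### 3.4 Policy Evaluation and Continuous Treatments

In a confounded bandit with finitely many arms, a policy $\pi$ has value
$$v(\pi)=\sum_a\mathbb E[\pi(a\mid X)\,\mu(a,U)].$$
If the assumptions hold in each arm, we apply Algorithm 1 to each term, and the error bounds add. The same features serve every policy.

A real-valued treatment can be handled by localization. Take $\ell\equiv1$, and replace the event $A=a$ by $|A-a|\le\Delta$ in Assumption 2, in the definitions of $T,r,\rho$, and in the sampling scheme.

**Proposition 5.** Suppose that Assumption 2 and the conditional independences in Assumption 1 hold. Suppose that $|\mu|\le1$ and $|\mu(a',u)-\mu(a,u)|\le L|a'-a|^\alpha$ for some $\alpha\in(0,1]$. Let $h,q$ have the form in Assumption 4, with $\mathbb E[h(W)\mid U]=\mu(a,U)$ and $T^*q=\rho$. If the features and $\lambda$ are as in Theorem 1 and $L\Delta^\alpha\le\lambda$, then zero pilots give
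$$\operatorname{RMSE}(\hat\theta)\le C\big(n^{-1/2}+L\Delta^\alpha+\lambda^s\big).$$

With $n\asymp N\Delta$ and $\Delta=N^{-1/(2\alpha+1)}$, the first two terms give the one-dimensional regression rate $N^{-\alpha/(2\alpha+1)}$.

## 4 Lower Bounds

In this section $A\in\{0,1\}$, $a=1$, $\ell\equiv1$, $M\ge3$, $R\ge2$ and $m\ge n$. The proofs are in Appendix B.

### 4.1 Optimality of the Exponent

Let both proxies take values in $\{\pm1\}^{d+1}$, with coordinates $0,\dots,d$. For nonempty $S\subseteq\{1,\dots,d\}$, put
$$\chi_S(w)=\prod_{i\in S}w_i,\qquad e_S(w)=(w_0,\chi_S(w))^\top .$$
Consider the class
$$\mathcal F_d=\big\{1+e_S(z)^\top Q\,e_S(w):\ S\neq\emptyset,\ Q\in\mathbb R^{2\times2},\ \|Q\|\le1\big\}.$$
Its features have width three and are ReLU networks with $O(d)$ bounded weights. One unit counts the negative coordinates in $S$, and a second layer computes the parity of the count. Let $\mathcal P_d$ be the set of laws that satisfy Assumptions 1–4 with $\kappa\in\mathcal F_d$.

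**Theorem 6.** For all $\beta_h,\beta_q\ge0$ and $d\ge1$,
$$\inf_{\hat\theta}\sup_{\mathcal P_d}\operatorname{RMSE}(\hat\theta)\ge c_0\big\{n^{-1/2}+\min(1,d/m)^{s/2}\big\}.$$
If $s>1$, the estimator of Theorem 4 attains this bound up to a constant.

In particular, no estimator improves on the third order, however large the source exponents are. The bounds in Corollary 2 are also sharp, apart from $\epsilon_n$, when the features are supplied from outside.

**Proposition 7.** Fix $m,n$ and $\delta,\epsilon_h,\epsilon_q\in(0,1]$, and let $d$ be sufficiently large.

(a) There are fixed features of width two with the following property. Over the laws in $\mathcal P_d$ for which they have accuracy $\delta$, the minimax RMSE is at least $c_0(n^{-1/2}+\delta^s)$.

(b) Let $\beta_h=\beta_q=0$. There are fixed features of width two, and fixed pilots, with the following property. Over the laws in $\mathcal P_d$ with feature accuracy $\delta$, $\|h-h_0\|\le\epsilon_h$ and $\|q-q_0\|\le\epsilon_q$, the minimax RMSE is at least $c_0\,\delta\,\epsilon_h\epsilon_q$.

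### 4.2 The Limit of Black-Box Regression

Two-stage methods learn about $T$ by regressing a function of one proxy on the other. We model this access by a *$\delta$-regression oracle*. The oracle supplies $r$ and $\rho$ with $L^2$ error at most $\delta$. Given a function $g$, it returns $Tg$ with error at most $\delta\|g\|$, and it does the same for $T^*$.

**Theorem 8.** Let $\beta=\max(\beta_h,\beta_q)$. Fix $m,n$, $\delta\in(0,1]$ and a finite number of queries, and let $d$ be sufficiently large. For every procedure that uses the data and that many adaptive queries, there are a law in $\mathcal P_d$ and a $\delta$-regression oracle for which
$$\operatorname{RMSE}(\hat\theta)\ge c_0\,\delta^{\,2-1/(1+\beta)} .$$

This exponent is always below two, and it is below $s$ whenever $\beta>0$. The obstacle is a pair of features that are related to each other much more strongly than to the treatment or the outcome. No regression target points to either feature, whereas an accurate approximation of the whole operator must contain both.

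## 5 Conclusion

Under Assumptions 1–4, the optimal contribution of the feature error to a proxy causal estimate has order $\delta^s$, with $s\le3$. The gain over second-order bounds comes from compactness of $T$, the same property that makes the bridge equation ill-posed. With an observed continuous confounder, $T$ is the identity and has no accurate finite-rank approximation. There is therefore no conflict with [1, 10].

The results have limits. Our assumptions are not nested with those of [2, 3], which allow continuous observed confounders and do not require the whole operator to be learned. Network training enters through a bound on the optimization error, and we do not analyse gradient descent. We have not evaluated the method experimentally. Choosing $\lambda$ from the data remains open.

## A Proofs of the Upper Bounds

To cover Proposition 5, we prove a slightly more general form of Theorem 1. We allow a defect $e=r-Th$ with $\|e\|\le\eta\le\lambda$, and take the target to be $\theta=\langle\rho,h\rangle\in[-1,1]$. Theorem 1 is the case $\eta=0$.

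Put
$$k^*=\min(k,M/\tau),\qquad \zeta=\frac{k^*\log^2n}{n\lambda^2}.$$
We take $C_0\ge16$. Since $C_0\epsilon_n\le\lambda\le1$,
$$\frac{\log^2n}{n}\le\zeta\le\frac{6400M^2}{C_0^2}.$$
By enlarging $C_0$, we can make $\zeta$ smaller than any prescribed constant depending on $M$. This forces $n$ to be large, so we may assume $\nu\ge n/(8\log n)$.

Define operators $Fy=\mathbf f^\top y$ and $Gx=\mathbf g^\top x$ from coefficient vectors to the two $L^2$ spaces. Let $B=F^*TG$.

### A.1 The Retained Features

**Lemma 9.** At most $k^*$ directions are retained. With probability at least $1-2/n$ over block 1:

1. $\|F\|,\|G\|\le\sqrt2$;
2. $\|T-F\Lambda G^*\|\le3\lambda$;
3. each of $\|B-\Lambda\|$, $\|F^*T-\Lambda G^*\|$ and $\|G^*T^*-\Lambda F^*\|$ is at most $\lambda/4$.

*Proof.* Let $K=S_Z^{1/2}S_W^{1/2}$. The $i$th eigenvalue of $S_Z$ is at most $M/i+\tau$, and $\|S_Z\|,\|S_W\|\le2M$. For $i>M/\tau$, the squared $i$th singular value of $K$ is therefore at most $4M\tau<\lambda^2$. This proves the first claim.

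We use Bernstein's inequality in Hilbert space [20, Lemma 2]. If $\|\xi\|\le L$ and $\mathbb E\|\xi\|^2\le v$, then with probability at least $1-1/n$, the mean of $n_0$ independent copies of $\xi$ is within
$$\frac{2L\log(2n)}{n_0}+\sqrt{\frac{2v\log(2n)}{n_0}}$$
of $\mathbb E\xi$.

Let $\Phi y=\phi^\top y$, $\;\Sigma_Z=\Phi^*\Phi$ and $\hat\Sigma_Z=S_Z-\tau I$. Apply the inequality in Frobenius norm to $\xi=(\Sigma_Z+\tau I)^{-1/2}\phi\phi^\top$. We may take $L=M/\sqrt\tau$ and
$$v=M\operatorname{tr}\{\Sigma_Z(\Sigma_Z+\tau I)^{-1}\}\le Mk^*.$$
For small $\zeta$ we have $\tau\ge32Mk^*\log(2n)/n_0$. Hence, with probability at least $1-1/n$,
$$\|(\Sigma_Z+\tau I)^{-1/2}(\hat\Sigma_Z-\Sigma_Z)\|\le\sqrt\tau/2 .$$
On this event $S_Z\succeq(\Sigma_Z+\tau I)/2$. Thus $\tilde\Phi=\Phi S_Z^{-1/2}$ has norm at most $\sqrt2$, and
$$S_Z^{-1/2}\Sigma_Z=S_Z^{1/2}+N_Z,\qquad \|N_Z\|\le\sqrt{\tau/2}+\sqrt\tau\le2\sqrt\tau .$$
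Define $\Psi,\tilde\Psi,N_W$ in the same way, and work on the intersection of the two events.

We have $\hat T=\Phi\Psi^*=\tilde\Phi K\tilde\Psi^*$, and so
$$\tilde\Phi^*\hat T=K\tilde\Psi^*+N_Z\Psi^*,\qquad \tilde\Phi^*\hat T\tilde\Psi=(S_Z^{1/2}+N_Z)(S_W^{1/2}+N_W)^\top .$$
Since $\sqrt{M\tau}=\lambda/80$ and $\delta\le\lambda/16$, it follows that
$$\|\tilde\Phi^*T-K\tilde\Psi^*\|\le\sqrt2\,\delta+2\sqrt{M\tau}\le\lambda/4,$$
$$\|\tilde\Phi^*T\tilde\Psi-K\|\le2\delta+10\sqrt{M\tau}\le\lambda/4 .$$
Now $F=\tilde\Phi V_Z$, $\;G=\tilde\Psi V_W$ and $V_Z^\top K=\Lambda V_W^\top$. This gives parts 1 and 3, the last bound in part 3 by symmetry. The discarded part of $K$ has norm below $\lambda$, so $\|T-F\Lambda G^*\|\le\delta+2\lambda\le3\lambda$. ∎

In Sections A.2 and A.3 we condition on block 1 and assume that this event holds. Since $\Lambda\succeq\lambda I$, part 3 implies
$$\|I-\Lambda^{-1}B\|,\ \|I-B\Lambda^{-1}\|\le\tfrac14,\qquad \|B^{-1}\Lambda\|\le\tfrac43,\qquad \|B^{-1}\|\le\tfrac4{3\lambda}. \tag{4}$$
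The same bounds hold with $B^\top$ in place of $B$.

### A.2 The Third-Order Bias

The population solutions in the retained directions are $\bar h=h_0+G\bar x$ and $\bar q=q_0+F\bar y$, where
$$\bar x=B^{-1}F^*T(h-h_0),\qquad \bar y=B^{-\top}G^*T^*(q-q_0).$$
They satisfy the orthogonality relations
$$F^*T(h-\bar h)=0,\qquad G^*T^*(q-\bar q)=0. \tag{5}$$

**Lemma 10.** We have $|\bar x|,|\bar y|\le6R$, $\;\|h-\bar h\|\le15\omega_h$ and $\|q-\bar q\|\le15\omega_q$. Moreover,
$$|\langle q-\bar q,\,T(h-\bar h)\rangle|\le135\,\lambda\,\omega_h\omega_q .$$

*Proof.* Lemma 9 and (4) give
$$\|B^{-1}F^*T\|\le\|B^{-1}\Lambda\|\,\|G\|+\|B^{-1}\|\,\lambda/4\le(4\sqrt2+1)/3 .$$
This bounds $\bar x$. It also shows that $P=GB^{-1}F^*T$ has norm at most 4.

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the orthogonal complements of the ranges of $G$ and $F$. Since $G^*\Pi=0$ and $F^*\Pi'=0$, part 2 of Lemma 9 gives
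$$\|T\Pi\|\le3\lambda,\qquad \|T^*\Pi'\|\le3\lambda .$$
For every $f$ we then have
$$\|\Pi(h-h_0)\|\le\|h-h_0-T^*f\|+3\lambda\|f\|,$$
so $\|\Pi(h-h_0)\|\le3\omega_h$. Because $PG=G$,
$$h-\bar h=(I-P)(h-h_0)=(I-P)\Pi(h-h_0),$$
which has norm at most $15\omega_h$. The bounds on $\bar y$, $\Pi'(q-q_0)$ and $q-\bar q$ follow by symmetry.

Finally, $q-\bar q-\Pi'(q-q_0)$ lies in the range of $F$. By (5), this range is orthogonal to $T(h-\bar h)$. Therefore
$$|\langle q-\bar q,T(h-\bar h)\rangle|=|\langle T^*\Pi'(q-q_0),\,h-\bar h\rangle|\le3\lambda\cdot3\omega_q\cdot15\omega_h .\qquad∎$$

### A.3 The Iterations

Put $x^*=\bar x+B^{-1}F^*e$. Since $\eta\le\lambda$, we have $|x^*|\le6R+2$. Define the errors $u_j=x_j-x^*$ and $u_j'=y_j-\bar y$.

**Lemma 11.** We have
$$\mathbb E|u_J|^2+\mathbb E|u_J'|^2\le\frac{C\zeta}{\log n},\qquad \mathbb E\langle u_J',Bu_J\rangle^2\le\frac{C\zeta}n .$$

*Proof.* Given the past, the batch average in step 2 has mean
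$$F^*(r-Th_0)-Bx_{j-1}=-Bu_{j-1}.$$
Thus
$$u_j=(I-\Lambda^{-1}B)u_{j-1}+\Lambda^{-1}\xi_j, \tag{6}$$
where the $\xi_j$ are martingale differences. For any unit vector $v$, inequality (1) and $\|Fv\|^2\le2$ give
$$\mathbb E[\langle v,\xi_j\rangle^2\mid\text{past}]\le\frac{4\{1+M\|h_0+Gx_{j-1}\|^2\}}{\nu}\le\frac{C+16M|u_{j-1}|^2}{\nu}. \tag{7}$$
There are at most $k^*$ coordinates, and $k^*/(\nu\lambda^2)\le8\zeta/\log n$. For small $\zeta$, equations (4), (6) and (7) yield
$$\mathbb E|u_j|^2\le\tfrac1{16}\mathbb E|u_{j-1}|^2+\frac{8\zeta}{\log n}\big(C+16M\,\mathbb E|u_{j-1}|^2\big)\le\tfrac18\mathbb E|u_{j-1}|^2+\frac{C\zeta}{\log n}.$$
Hence $\mathbb E|u_j|^2\le C$ for all $j$. Since $8^{-J}\le n^{-2}\le\zeta/\log n$, we also obtain the stated bound on $u_J$.

In step 3 the batch average has conditional mean $-B^\top u'_{j-1}$. By (1), its variance in a unit direction is at most $2M(1+\|q_0+Fy_{j-1}\|^2)/\nu$. The same argument therefore bounds $u'_J$.

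For the last claim, put $H=I-B\Lambda^{-1}$. Multiplying (6) by $\Lambda$ and iterating gives
$$\Lambda u_J=H^J\Lambda u_0+\sum_{j=1}^JH^{J-j}\xi_j .$$
Here $\|H\|\le1/4$ and $\|\Lambda\|\le\|B\|+\lambda/4\le3$. Martingale differences are orthogonal, so (7) gives, for every fixed vector $v$,
$$\mathbb E\langle v,\Lambda u_J\rangle^2\le C|v|^2(16^{-J}+\nu^{-1})\le C|v|^2\,\frac{\log n}{n}.$$
Since $\|B\Lambda^{-1}\|\le5/4$, the same bound holds with $Bu_J$ in place of $\Lambda u_J$. Blocks 2 and 3 are independent, so we may condition on block 3 and take $v=u'_J$. ∎

### A.4 Proofs of the Results in Section 3

*Proof of Theorem 1.* Work on the event of Lemma 9. We have
$$\hat h=\bar h+G(B^{-1}F^*e+u_J),\qquad \hat q=\bar q+Fu'_J .$$
Given blocks 1–3, the mean of the score is
$$\langle\rho,\hat h\rangle+\langle\hat q,r-T\hat h\rangle=\theta-\langle\hat q-q,T(\hat h-h)\rangle+\langle\hat q,e\rangle .$$
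Expand the middle term and use (5). The conditional bias is exactly
$$-\langle\bar q-q,T(\bar h-h)\rangle-\langle u_J',Bu_J\rangle+\langle\bar q,e\rangle . \tag{8}$$
By Lemmas 10 and 11, its root mean square is at most $C(\lambda\omega_h\omega_q+\sqrt{\zeta/n}+\eta)$.

By (1), the conditional variance of the average on block 4 is at most
$$C(1+\|\hat h\|^2)(1+\|\hat q\|^2)/n .$$
Given block 1, the two factors are independent and have bounded expectations. The variance thus contributes $C/n$.

Clipping cannot increase the error. The event of Lemma 9 fails with probability at most $2/n$, and the squared error is then at most 4. Altogether,
$$\operatorname{RMSE}(\hat\theta)\le C\big(n^{-1/2}+\lambda\omega_h\omega_q+\eta\big). \tag{9}$$
Taking $\eta=0$ proves the theorem. ∎

*Proof of Corollary 2.* For (a), take $f=0$ and $g=0$ in the definitions of $\omega_h$ and $\omega_q$.

For (b), the case $\lambda>1$ is trivial. Otherwise we claim that, with zero pilots,
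$$\omega_h\le2R\lambda^{\min(\beta_h,1)},\qquad \omega_q\le2R\lambda^{\min(\beta_q,1)}. \tag{10}$$
If $\beta_h=0$, take $f=0$. If $\beta_h>0$, let $T=\sum_i\sigma_i\langle g_i,\cdot\rangle f_i$ be the singular value decomposition, and take
$$f=\sum_{\sigma_i>\lambda}\sigma_i^{\beta_h-1}\langle\tilde h,g_i\rangle f_i .$$
Since $\sigma_i\le1$, both $\|h-T^*f\|$ and $\lambda\|f\|$ are at most $R\lambda^{\min(\beta_h,1)}$. The argument for $q$ is the same.

Theorem 1 and (10) prove the bound. If $s>2$, then $\epsilon_n^s\le Cn^{-1/2}$. If $k\log^2n\le n\delta^2$, then $\epsilon_n\le\delta$. ∎

*Proof of Corollary 3.* The conditions of Theorem 1 hold with probability tending to one, and $\zeta\to0$. By Lemmas 10 and 11 and (10), the bias (8) is $o_P(n^{-1/2})$, and $\|\hat h-h\|+\|\hat q-q\|=o_P(1)$.

By (1), the conditional second moment of $\Gamma(\hat h,\hat q)-\Gamma(h,q)$ is then $o_P(1)$. Chebyshev's inequality shows that each of the four estimates equals the average of $\Gamma(h,q)$ on its evaluation block, up to $o_P(n^{-1/2})$. The central limit theorem gives the limit law. Markov's inequality and the law of large numbers give consistency of the sample variance. ∎

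*Proof of Theorem 4.* For $f\in\mathcal F$, let
$$\Xi_f=(f^2-\kappa^2)(Z_1,W_{m+1})-2(f-\kappa)(Z_1,W_1).$$
Since $|f|\le M$ and $\kappa\le M$,
$$\mathbb E\Xi_f=\|f-\kappa\|^2,\qquad |\Xi_f|\le5M^2,\qquad \mathbb E\Xi_f^2\le16M^2\|f-\kappa\|^2 .$$
The map $f\mapsto\Xi_f$ is $4M$-Lipschitz in the supremum norm. Apply Bernstein's inequality and a union bound over the net. With probability at least $1-1/m$, every $f\in\mathcal F$ satisfies
$$\big|\hat{\mathcal L}(f)-\hat{\mathcal L}(\kappa)-\|f-\kappa\|^2\big|\le\tfrac12\|f-\kappa\|^2+C\,\frac{D+\log m}{m},$$
where $C$ depends only on $M$. The fitted function $\hat f$ therefore satisfies
$$\|\hat T-T\|^2\le\|\hat f-\kappa\|^2\le5\epsilon_{\rm app}^2+C\,\frac{D+\log m}{m} .$$
Since $m\ge n\ge3$, we have $(\log m)/m\le\epsilon_n^2$. Now apply Corollary 2(b) conditionally on Stage 1. The failure event adds at most $4/m$ to the mean squared error. ∎

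*Proof of Proposition 5.* The conditional independences give
$$r-Th=\mathbb E\big[\mu(A,U)-\mu(a,U)\ \big|\ Z,\ |A-a|\le\Delta\big].$$
Hence $\|r-Th\|\le L\Delta^\alpha$. Also $\langle\rho,h\rangle=\mathbb E\,\mu(a,U)$. Apply (9) and (10). ∎

## B Proofs of the Lower Bounds

### B.1 A Family of Proxy Models

Let $\gamma=1/100$. Take a symmetric positive definite $2\times2$ matrix $Q$ with $\|Q\|\le\gamma$, and vectors $b,c\in\mathbb R^2$ with
$$|Q^{-\beta_h}b|\le1,\qquad |Q^{-\beta_q}c|\le1. \tag{11}$$
In particular, $|b|,|c|\le1$.

Let $Y\in\{\pm1\}$. Let $U$ range over the vertices of an equilateral triangle in $\mathbb R^2$, centred at zero and of radius $\sqrt2$. Under the uniform distribution, $U$ has mean zero and identity covariance. All densities below are relative to uniform distributions. Define $P_S$ by
$$p(u,a,z)=1+u^\top Q^{1/2}\{e_S(z)+2(1-a)c\},$$
$$p(y,w\mid u,a,z)=1+u^\top Q^{1/2}\{e_S(w)+ay\,b\}.$$
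Both expressions integrate to one and lie in $[1/2,3/2]$.

We check Assumption 1. The second density does not involve $z$, and its $w$-marginal does not involve $a$. This gives the conditional independences. Every function on the triangle has the form $l_0+l^\top u$. Its conditional mean given $A=1$ and $Z=z$ is $l_0+l^\top Q^{1/2}e_S(z)$, which vanishes identically only if $l_0=0$ and $l=0$. This gives completeness.

Integrating out $u$ shows that $A$ is uniform. The density of $(Y,Z,W)$ in arm $a$ is
$$p_S=1+e_S(z)^\top Qe_S(w)+ay\,e_S(z)^\top Qb+2(1-a)\,c^\top Qe_S(w)\in[0.9,1.1]. \tag{12}$$
In arm 1 both proxies are uniform, and $\kappa=1+e_S(z)^\top Qe_S(w)$. The operator $T$ fixes constants, acts as $Q$ on the span of $e_S$, and vanishes on the orthogonal complement of these functions. From (12),
$$r=e_S^\top Qb,\quad \rho=1+c^\top Qe_S,\quad h=b^\top e_S,\quad q=1+c^\top e_S,\quad \theta=c^\top Qb .$$
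Together with (11), this shows that $P_S\in\mathcal P_d$.

The same construction works in one dimension, with $U\in\{\pm1\}$ and with $e_S(w)$ replaced by $w_0$. Let $P_0$ be the one-dimensional model with parameters
$$Q_{11},\qquad b^0=(Qb)_1/Q_{11},\qquad c^0=(Qc)_1/Q_{11}.$$
It belongs to $\mathcal P_d$ if
$$|b^0|\le Q_{11}^{\beta_h},\qquad |c^0|\le Q_{11}^{\beta_q}. \tag{13}$$
Its observed density $p_0$ is (12) with every term containing $\chi_S$ removed. The gap between the targets does not depend on $S$:
$$\theta(P_S)-\theta(P_0)=c^\top Qb-\frac{(Qb)_1(Qc)_1}{Q_{11}}=\frac{\det Q}{Q_{11}}\,b_2c_2. \tag{14}$$

Give the estimator $N=4m$ draws of $(Y,Z,W)$ from each arm. Since $A$ is uniform and $n\le m$, it can generate both stages of data from these. Let $\mathbf P_0$ be the law of these draws under $P_0$. Let $\bar{\mathbf P}$ be their law under $P_S$, averaged uniformly over nonempty $S$.

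**Lemma 12.** Suppose (11) and (13) hold, and let $\sigma$ be the norm of the second column of $Q$. Then
$$\chi^2(\bar{\mathbf P}\,\|\,\mathbf P_0)\le\frac{\exp(56N\sigma^2)-1}{2^d-1}.$$

*Proof.* In arm $a$,
$$\begin{aligned}p_S-p_0={}&\chi_S(w)\{Q_{12}z_0+2(1-a)(Qc)_2\}\\&+\chi_S(z)\{Q_{12}w_0+ay(Qb)_2\}+Q_{22}\,\chi_S(z)\chi_S(w).\end{aligned}$$
Thus $|p_S-p_0|\le5\sigma$, and $\int(p_S-p_0)^2/p_0\le28\sigma^2$.

The density $p_0$ does not involve coordinates $1,\dots,d$ of either proxy. By orthogonality of the characters, $\int(p_S-p_0)(p_{S'}-p_0)/p_0=0$ for $S\ne S'$. In the second moment of the likelihood ratio, each pair $S\neq S'$ therefore contributes 1. Each pair $S=S'$ contributes at most $(1+28\sigma^2)^{2N}$. Averaging over the pairs proves the claim. ∎

We will use Le Cam's testing bound in the following form. Suppose two mixtures are within total variation $1/2$, and the target is constant on each. Then every estimator has worst-case RMSE at least one quarter of the gap between the targets. A chi-square divergence of at most one is sufficient for this.

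### B.2 Proofs of the Results in Section 4

*Proof of Theorem 6.* For $t\in(0,1/2]$, put
$$v_1=(\sqrt{1-t^2},\,t)^\top,\qquad v_2=(-t,\,\sqrt{1-t^2})^\top,\qquad Q=\gamma(v_1v_1^\top+t\,v_2v_2^\top).$$
With $\varepsilon=\frac12(3/4)^{\max(\beta_h,\beta_q)}$, put
$$b=\varepsilon Q^{\beta_h}(v_1+v_2),\qquad c=\varepsilon Q^{\beta_q}(v_1+v_2).$$
Condition (11) holds because $\sqrt2\,\varepsilon\le1$. We have $3\gamma/4\le Q_{11}\le\gamma$, so
$$|b^0|\le\tfrac43|b|\le2\varepsilon\gamma^{\beta_h}\le Q_{11}^{\beta_h}.$$
The same argument applies to $c^0$, which proves (13).

Next, $\det Q=\gamma^2t$ and $\sigma\le\sqrt2\,\gamma t$. Moreover,
$$b_2=\varepsilon\gamma^{\beta_h}\big(t+t^{\beta_h}\sqrt{1-t^2}\big)\ge\tfrac12\varepsilon\gamma^{\beta_h}\,t^{\min(\beta_h,1)},$$
and similarly for $c_2$. By (14), the gap is at least $c_0t^s$.

Choose $t=\frac12\min(1,\sqrt{d/m})$. Then $56N\sigma^2\le d/50$, so the divergence in Lemma 12 is at most one. This proves the lower bound $c_0\min(1,d/m)^{s/2}$.

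For the term $n^{-1/2}$, return to the original samples. Compare two one-dimensional models with first parameter $Q_{11}$, with $c=Q_{11}^{\beta_q}$, and with $b=0$ or $b=Q_{11}^{\beta_h}n^{-1/2}$. Their targets differ by $Q_{11}^{1+\beta_h+\beta_q}n^{-1/2}$. They give the same law to all data without outcomes. The chi-square divergence for one record is at most $\gamma^2/(0.9n)$, so the total divergence is at most one. This completes the lower bound.

For the upper bound, $\mathcal F_d$ has a $1/m$-net of size at most $2^d(5m)^4$. Apply Theorem 4 with $k=3$ and $\epsilon_{\rm app}=0$. When $s>1$, the terms $\{(\log m)/m\}^{s/2}$ and $\epsilon_n^s$ are $O(n^{-1/2})$. Clipping bounds the error by 2 when $d>m$. ∎

*Proof of Proposition 7.* In both parts, supply the features $\phi=(1,z_0)^\top$ and $\psi=(1,Q_{11}w_0)^\top$. They are exact under $P_0$ and have accuracy $2\sigma$ under every $P_S$. For fixed $N$, the divergence in Lemma 12 tends to zero as $d\to\infty$.

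For (a), use the preceding construction with $t=\delta/2$. The features are also exact for the two models that give the term $n^{-1/2}$.

For (b), take
$$Q=\gamma\operatorname{diag}(1,\delta),\qquad b=(0,\epsilon_h)^\top,\qquad c=(0,\epsilon_q)^\top,$$
with pilots $h_0=0$ and $q_0=1$. Conditions (11) and (13) hold, since $\beta_h=\beta_q=0$ and $b^0=c^0=0$. The pilots are exact under $P_0$ and have errors $\epsilon_h,\epsilon_q$ under $P_S$. The gap (14) is $\gamma\delta\epsilon_h\epsilon_q$. ∎

*Proof of Theorem 8.* Put $t=\delta^{1/(1+\beta)}$, and take
$$Q=\gamma\operatorname{diag}(1,t),\qquad b=c=(0,(\gamma t)^\beta)^\top .$$
Conditions (11) and (13) hold. The gap (14) is
$$(\gamma t)^{1+2\beta}=\gamma^{1+2\beta}\,\delta^{2-1/(1+\beta)} .$$

Under $P_0$, let the oracle answer exactly. Under $P_S$, let it give the $P_0$ answer whenever that answer is admissible, and the exact answer otherwise.

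The $P_0$ answers for $r$ and $\rho$ are always admissible, because their errors equal $(\gamma t)^{1+\beta}\le\delta$. For a query $g$, the two operators differ by
$$(T_S-T_0)g=\gamma t\,\langle\chi_S,g\rangle\,\chi_S .$$
The $P_0$ answer is therefore admissible unless $|\langle\chi_S,g\rangle|>\delta\|g\|$. By Bessel's inequality, this happens for at most $\delta^{-2}$ sets $S$. The same holds for queries to $T^*$.

Suppose the procedure makes $N_q$ queries. Fix its data and internal randomness, and run it with the $P_0$ answers. This run agrees with the run under the oracle for $P_S$, except for at most $N_q\delta^{-2}$ sets $S$.

By (12), the likelihood ratio of the $2N$ draws under $P_S$ to that under $P_0$ is at most $4^N$. If $S$ is uniform and the data follow $P_S$, the two runs thus disagree with probability at most
$$\frac{4^NN_q}{\delta^2(2^d-1)} .$$
This quantity and the divergence in Lemma 12 both tend to zero as $d\to\infty$, uniformly over procedures. For large $d$, the laws of the output under $P_0$ and under the mixture are within total variation $1/2$. Le Cam's bound completes the proof. ∎
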